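\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title{\Large\bf Exact optimality conditions for screening with advertisements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers a good together with a bad, such as advertising, for which a third party pays $k$. \citet{Par} gives necessary conditions, and stronger sufficient ones, for the optimality of Good-Only, Ad-Tiered and Single-Bundle Posted Prices. We close the gap between them. For every positive $C^1$ density on a rectangle that satisfies the McAfee--McMillan condition, each mechanism is optimal if and only if its regions have zero transformed mass and pass an ironed orthant test. If the density is also log-concave with independent coordinates, two explicit one-dimensional tests per region are necessary and sufficient. For the Single-Bundle price, independence can be weakened to log-submodularity. For uniform densities we obtain algebraic criteria for every rectangle and every $k$. We also find an optimal mechanism for the uniform density whenever $k$ lies strictly between the smallest and the largest aversion to advertising.
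\end{abstract}

\section{Introduction}

A platform that can show advertisements has three obvious ways to sell its service: without ads, with ads, or in both versions at different prices. Users differ in how much they value the service and in how much they dislike ads. Deciding whether one of these menus maximizes revenue is therefore a two-dimensional screening problem, in which the competing mechanisms include lotteries.

\citet{Par} formulates this problem with the transformed measure $\mu$ of \citet{DDT} (henceforth DDT). The main theorems of that paper assume the McAfee--McMillan condition (MM). They show that a menu meeting certain necessary conditions is optimal if, in addition, a family of orthants has nonnegative $\mu$-mass. This leaves two questions. Exactly when is each menu optimal? And what should the seller offer when none of them is?

\begin{example}\label{ex:intro}
Let the values of the service and of ads be uniform on $[1,2]\times[-1,0]$, and let the advertiser pay $k=1.1$. The orthant condition fails. Nevertheless, selling only the version with ads is optimal.

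Now let values be uniform on $[\frac14,\frac54]\times[-1,0]$, with $k=\frac15$. \citet{Par} shows that none of the three menus is optimal. An optimal menu turns out to have three tiers. With numbers rounded, the buyer pays $0.634$ for the service without ads, $0.457$ for the service with ads, or $0.015$ for ads together with $18\%$ of the service. Both claims follow from Section~\ref{sec:uniform}.
\end{example}

The orthant condition is too strong because it ignores the convexity of the buyer's utility. Convexity prevents the seller from exploiting a single orthant with negative mass. She can only exploit a nested family of orthants that grows at a concave rate until it covers a whole allocation region. What matters is the average mass of such a family.

\paragraph{Contribution.}
Throughout, the density is positive and $C^1$ on a rectangle.

Theorem~\ref{thm:exact} characterizes the optimality of all three mechanisms under MM. Each region must have zero mass, and its orthant masses must be nonnegative on average along concave paths. Equivalently, the orthant condition must hold after ironing each coordinate. The theorem also covers the Ad-Tiered prices that \citet{Par} sets aside.

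Theorem~\ref{thm:lc} makes the characterization explicit. If the density satisfies MM, is log-concave and has independent coordinates, then optimality is equivalent to two families of one-dimensional integral inequalities per region. For the Single-Bundle price, the same holds with negative dependence (log-submodularity) in place of independence. Example~\ref{ex:counter} shows that MM alone does not permit this reduction.

For uniform densities, Proposition~\ref{prop:uniform} turns the tests into algebraic conditions for every rectangle and every $k$. Theorem~\ref{thm:uniform} solves the seller's problem for all $k$ strictly between the smallest and the largest aversion to ads. By comparison, the uniform Ad-Tiered and Single-Bundle results of \citet{Par} are sufficient conditions on squares $[a,a+c]\times[-c,0]$ with $c/2\le a\le c$, for $k\in[c/2,c]$ and $k\in[9c/8,3c]$ respectively.

\subsection{Related Literature}

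The model, the three mechanisms and the orthant masses come from \citet{Par}. The December 2026 revision of that paper adds an exact result for the Good-Only price under MM, independence and Myerson regularity. Its general conditions remain a near-characterization. \citet{Yang} gives other conditions under which a costly instrument goes unused, and \citet{IJK} study ad-supported platforms with one-dimensional types.

DDT characterize optimal finite menus by inequalities over all convex monotone functions. Our first step is to replace such a function by the maximum of its restrictions to two edges. This is a local form of the boundary argument of \citet{MM} and \citet{Pav}, also used by \citet{WT}. The use of \citet{Str} follows DDT. Ironing goes back to \citet{Mye}, and our ironing terms play the role of the measures that DDT and \citet{TSN} use to shuffle mass along edges in particular problems. Theorem~\ref{thm:exact} shows that, for the three mechanisms under MM, such a certificate exists whenever the mechanism is optimal.

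When $k$ is at least the largest aversion to ads, the model is the standard two-good problem. For that problem, \citet{MHJ} prove that pure bundling is optimal under independence, MM and nonnegative virtual values. \citet{HH} give conditions on the dependence between values. \citet{Thi} gives sufficient conditions for deterministic mechanisms under independent nondecreasing densities. Theorem~\ref{thm:lc} gives one-dimensional conditions for pure bundling that are both necessary and sufficient within its class of densities.

\citet{TSN} solve the two-good problem for uniform densities on all rectangles in the nonnegative quadrant. For large $k$, Proposition~\ref{prop:uniform} thus describes part of their solution in a different form. Theorem~\ref{thm:uniform} concerns rectangles that cross an axis, which they do not treat. Its lottery is of the kind found by \citet{Pav2}, DDT and \citet{TSN}.

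\medskip
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} discusses their scope and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{The Screening Model}\label{sec:model}

The buyer's type $x$ lies in $[\underline x_1,\overline x_1]\times[\underline x_2,\overline x_2]\subset\R_+\times\R_-$ and has a strictly positive $C^1$ density. An allocation $q\in[0,1]^2$ specifies the probabilities of the good and of the bad. The buyer's utility is $x\cdot q$ less his payment. The seller receives that payment plus $kq_2$, where $k\ge0$. A mechanism is \emph{optimal} if it maximizes expected receipts among all incentive compatible and individually rational mechanisms.

It is convenient to absorb $k$ into the type. Put $y=(x_1,x_2+k)$, and call the buyer's payment plus $kq_2$ the \emph{gross price}. The seller receives the gross price, and the buyer's utility is $y\cdot q$ less the gross price. All prices below are gross. Let $f$ be the density of $y$ on
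\[
D=[a_1,b_1]\times[a_2,b_2],\qquad a=(\underline x_1,\ k-|\underline x_2|),\qquad b=(\overline x_1,\ k-|\overline x_2|).
\]
Thus $a_1\ge0$, while $a_2$ and $b_2$ may have either sign.

The transformed measure $\mu$ has three parts: a unit atom at $a$; line density $f(y)\,y\cdot\hat n$ on $\partial D$, where $\hat n$ is the outer normal; and area density $-(y\cdot\nabla f+3f)$. The sign of the line density is constant along each edge. By \citet{Roc}, the indirect utilities of incentive compatible mechanisms are the convex Lipschitz functions $u$ with $\nabla u\in[0,1]^2$. Integration by parts shows that revenue equals $\int u\,d\mu-u(a)$ and that $\mu(D)=0$. Hence a mechanism with $u(a)=0$ is optimal exactly when $u$ maximizes $\int u\,d\mu$ over these functions.

For a closed polygon $E\subseteq D$ with $a\notin E$, the divergence theorem gives
\begin{equation}\label{eq:div}
\mu(E)=-\Pr(E)-\int_{\partial E\,\cap\,\operatorname{int}D}f(y)\,y\cdot\hat n\,d\ell ,
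\end{equation}
where $\hat n$ is now the outer normal of $E$ and $d\ell$ is arc length.

\begin{defn}
The density satisfies \emph{MM} if $y\cdot\nabla f(y)+3f(y)\ge0$ on $D$.
\end{defn}

\begin{defn}
The \emph{canonical mechanisms} offer $(0,0)$ for free, together with:
\begin{itemize}[nosep]
\item \emph{Good-Only:} $(1,0)$ at a price $p\in[a_1,b_1)$;
\item \emph{Single-Bundle:} $(1,1)$ at a price $P\in(a_1+a_2,\,b_1+b_2)$;
\item \emph{Ad-Tiered:} $(1,0)$ at $p\in[a_1,b_1)$ and $(1,1)$ at $P=p+r$, where $r\in(a_2,b_2)$.
\end{itemize}
\end{defn}

In the notation of \citet{Par}, $p=p_g^*$ and $P=p_{sb}^*+k$. These price ranges lose nothing. Any other prices reproduce a listed mechanism almost everywhere, sell nothing, leave a rent to type $a$, or sell the bundle to everyone at $a_1+a_2$. The last three are suboptimal; in the last case, raising the prices by $\varepsilon$ loses only $O(\varepsilon^2)$ of the buyers.

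The \emph{region} of an option is the closed set of types for whom it is a best choice, provided this set has positive area. The possible regions are
\[
\cZ=\{y_1\le p,\ y_1+y_2\le P\},\quad \cW=\{y_1\ge p,\ y_2\le r\},\quad \cY=\{y_1+y_2\ge P,\ y_2\ge r\},
\]
where constraints involving an absent option are dropped. If $p=a_1$, then $\cZ$ is not a region and the atom lies in $\cW$. Otherwise the atom lies in $\cZ$. The regions cover $D$ and overlap only in $|\mu|$-null sets.

\subsection{The Finite-Menu Criterion of DDT}

A \emph{test function} for a region with allocation $q$ is a convex Lipschitz function on $D$ that is nondecreasing in $y_i$ if $q_i=0$ and nonincreasing in $y_i$ if $q_i=1$.

\begin{lemma}[DDT, Theorem 3]\label{lem:ddt}
Consider a finite menu that gives type $a$ zero utility and whose regions overlap only in $|\mu|$-null sets. It is optimal if and only if $\int_R\varphi\,d\mu\le0$ for every region $R$ and every test function $\varphi$ for $R$.
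\end{lemma}

Since $y_2$ may be negative here, the Appendix includes a short proof.

\section{Results}\label{sec:results}

Let $R$ be a region with allocation $q\in\{0,1\}^2$. Its \emph{home corner} is the corner of $D$ with coordinate $b_i$ if $q_i=1$ and $a_i$ if $q_i=0$. Describe a type by its horizontal and vertical distances $(s,t)$ from this corner. In these coordinates test functions are convex and nondecreasing. The \emph{home edges} are $\{s=0\}$ and $\{t=0\}$.

Let $S$ and $T$ be the largest values of $s$ and $t$ on $R$, and define the orthant mass
\[
O_R(s,t)=\mu\big(R\cap([0,s]\times[0,t])\big),\qquad (s,t)\in[0,S]\times[0,T].
\]
Then $O_R(S,T)=\mu(R)$. The orthant conditions of \citet{Par} are $O_\cW\ge0$ and $O_\cY\ge0$.

\subsection{An Exact Characterization under MM}

\begin{defn}
A \emph{path} is a pair of continuous, concave, nondecreasing functions $\sigma:[0,1]\to[0,S]$ and $\tau:[0,1]\to[0,T]$ with $\sigma(1)=S$ and $\tau(1)=T$. A bounded Borel function $g$ on $[0,S]$ is \emph{tail-nonnegative} if $g(S)=0$ and $\int_s^Sg\ge0$ for all $s$. The same definition applies on $[0,T]$.
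\end{defn}

\begin{theorem}\label{thm:exact}
Suppose $f$ satisfies MM. For a Good-Only, Single-Bundle or Ad-Tiered mechanism, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The mechanism is optimal.
\item For every region $R$, we have $\mu(R)=0$ and
\[
\int_0^1O_R(\sigma(\lambda),\tau(\lambda))\,d\lambda\ge0\qquad\text{for every path }(\sigma,\tau).
\]
\item For every region $R$, we have $\mu(R)=0$ and there are tail-nonnegative $g_1,g_2$ with
\[
O_R(s,t)\ge g_1(s)+g_2(t)\qquad\text{on }[0,S]\times[0,T].
\]
\end{enumerate}
\end{theorem}

The earlier orthant conditions are the case $g_1=g_2=0$ of (c). One path that violates (b) proves that a mechanism is suboptimal. One pair $(g_1,g_2)$ for each zero-mass region proves that it is optimal.

\medskip\noindent\emph{Proof Sketch.}
Each condition forces the positive mass of $R$ onto its home edges. A test function $\varphi$ can then be replaced by $\max\{\varphi(s,0),\varphi(0,t)\}$, whose sublevel sets are orthants with apexes on a path. For (c), Strassen's theorem couples the positive and negative parts of $\mu|_R$. Projecting this coupling onto the home edges produces $g_1$ and $g_2$. See Appendix~\ref{app:exact}.

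\subsection{Log-Concave Densities: One-Dimensional Tests}

Consider the orthant masses along the two far sides of the box $[0,S]\times[0,T]$:
\[
\alpha_R(s)=O_R(s,T),\qquad \beta_R(t)=\min\{O_R(S,t),\,O_R(S-,t)\}.
\]
The left limit $O_R(S-,t)$ matters only in $\cW$ when $p=a_1$, where the side $\{s=S\}$ contains the atom. Apart from this case, the tests below involve only the two marginals of $\mu|_R$.

The density is \emph{log-submodular} if $f(y)f(z)\le f(y_1,z_2)f(z_1,y_2)$ whenever $y\le z$. This includes independence, and it allows buyers who value the good more to be more averse to ads.

\begin{theorem}\label{thm:lc}
Suppose $f$ is log-concave and satisfies MM. Consider either
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item any canonical mechanism, when $f(y)=f_1(y_1)f_2(y_2)$; or
\item a Single-Bundle mechanism, when $f$ is log-submodular.
\end{enumerate}
The mechanism is optimal if and only if, for every region $R$,
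\begin{equation}\label{eq:tests}
\mu(R)=0,\qquad \int_s^S\alpha_R\ge0\ \text{ for all }s\in[0,S],\qquad \int_t^T\beta_R\ge0\ \text{ for all }t\in[0,T].
\end{equation}
\end{theorem}

\noindent\emph{Proof Sketch.}
The difficult region is $\cY$. On the price line $y_1+y_2=P$, the orthant mass equals the sum of the two side functions. The key step shows that log-concavity prevents both from being negative at the same point of this line. As a result, wherever a path meets negative orthant mass inside $\cY$, a single side function is responsible. The orthant mass along the path is then bounded below by the side functions times nondecreasing weights, and \eqref{eq:tests} applies. See Appendix~\ref{app:lc}.

\begin{example}[MM alone does not suffice]\label{ex:counter}
Let $D=[1,2]\times[-1,0]$ and $k=0$. Write $\xi=y_1-1$ and $\zeta=-y_2$, and take
\[
f=1-2\xi+\tfrac32\xi^2+3\xi^2\zeta .
\]
This is a positive density, and $y\cdot\nabla f+3f=1-5\xi+\frac{15}2\xi^2+6\xi\zeta+18\xi^2\zeta>0$. The Good-Only price $p=1$ has the single region $\cW=D$. By \eqref{eq:div}, the orthant with apex $(\xi,\zeta)$, $\xi>0$, has mass
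\[
4\xi^3-\xi\zeta+\tfrac52\xi^2\zeta(1-\xi)+\tfrac32\zeta^2(1-\xi^2-2\xi^3).
\]
At $\xi=0$, the left edge and the atom add $\zeta$. Hence $\alpha_\cW=4\xi^3$ and $\beta_\cW=\frac32\zeta^2$, and \eqref{eq:tests} holds. On the line $\xi=3\zeta$, however, the mass is $-\frac32\zeta^2+O(\zeta^3)$. A short straight path along this line violates Theorem~\ref{thm:exact}(b), so the mechanism is not optimal.
\end{example}

The proof of Theorem~\ref{thm:lc} also identifies a range of $k$ in which all three mechanisms fail. This consequence does not need MM.

\begin{cor}\label{cor:gap}
Suppose $f$ is log-concave with independent coordinates, and let $p^{\mathrm m}\in[\underline x_1,\overline x_1]$ be the monopoly price of the good alone. No canonical mechanism is optimal if
\[
|\overline x_2|<k<|\overline x_2|+p^{\mathrm m}-\underline x_1 .
\]
\end{cor}

\subsection{Uniform Distribution: Arbitrary Rectangles}\label{sec:uniform}

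Let $f$ be uniform and put $c_i=b_i-a_i$. Some Good-Only price is optimal exactly when $b_2\le0$ \citep{Par}. The next result treats the other two mechanisms. For $b_2>0$, let
\[
m^*=\tfrac19\Big(3b_2+4a_1-2\sqrt{4a_1^2+6a_1b_2}\Big),
\]
which is the unique root in $(0,b_2/3]$ of $(b_2-3m)^2=8a_1m$. Also put $\psi(v)=a_1v+\frac32v^2$.

\begin{prop}\label{prop:uniform}
Suppose $f$ is uniform on $D$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item An Ad-Tiered mechanism with $p=a_1$ is optimal if and only if $r=b_2/2$ and $a_1\ge2c_1\max\{\rho,\rho^2\}$, where $\rho=c_2/(b_2-2a_2)$.
\item An Ad-Tiered mechanism with $p>a_1$ is optimal if and only if $a_2\le0\le r$, $\ a_1+b_2-P\ge m^*$, and
\begin{equation}\label{eq:balance}
(3p-2b_1)(r-a_2)=a_2(b_1-p),\qquad c_1(b_2-2r)=\psi(p-a_1).
\end{equation}
\item A Single-Bundle mechanism with $P=a_1+a_2+l$ is optimal if and only if $a_2\ge0$, $\ l\le\min\{c_1,c_2\}$, $\ (a_1+a_2)l+\frac32l^2=c_1c_2$, and, for $\{i,j\}=\{1,2\}$, each cubic
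\[
H_i(v)=\tfrac v2\big[v^2-\big(b_j-3(c_j-l)\big)v+2a_i(c_j-l)\big]
\]
is nonnegative on $[0,l]$ and satisfies $H_i(l)\ge\frac{c_j}4(c_i-a_i-2l)_+^2$.
\end{enumerate}
\end{prop}

In the first part of Example~\ref{ex:intro}, $D=[1,2]\times[0.1,1.1]$ and $l=(\sqrt{7.21}-1.1)/3\approx0.528$. Both positive parts in (iii) vanish, and $H_1$ has nonnegative coefficients. With $m=1-l$,
\[
6a_2m\approx0.283\ <\ (b_1-3m)^2\approx0.342\ <\ 8a_2m\approx0.377 .
\]
The second inequality gives $H_2\ge0$, so the bundle price is optimal. The first shows that the orthant $\cY\cap\{y_2\ge a_2+v\}$, whose mass is $a_2m-(b_1-3m)v+\frac32v^2$, has negative mass at $v=(b_1-3m)/3$.

We now solve the problem for $|\overline x_2|<k<|\underline x_2|$, that is, for $a_2<0<b_2$. For $r\in[0,b_2/2]$, define
\[
p=\max\Big\{a_1,\ b_1\frac{2r-a_2}{3r-2a_2}\Big\},\qquad P=p+r,\qquad m=a_1+b_2-P .
\]
If $m<m^*$, define $w>0$ and $\theta\in[0,1)$ by
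\begin{equation}\label{eq:lottery}
m+w=\frac{b_2(w+2a_1)}{3w+4a_1},\qquad \theta=\frac{2a_1b_2}{w(3w+4a_1)} .
\end{equation}
Finally, let
\[
G(r)=c_1(2r-b_2)+\psi(p-a_1)-(1-\theta)\psi(w),
\]
where the last term is omitted if $m\ge m^*$.

\begin{theorem}\label{thm:uniform}
Suppose $f$ is uniform and $|\overline x_2|<k<|\underline x_2|$. Then $G$ has exactly one zero in $[0,b_2/2]$. At this zero:
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m\ge m^*$, the Ad-Tiered mechanism with prices $p$ and $P$ is optimal.
\item If $m<m^*$, no canonical mechanism is optimal. An optimal menu offers $(0,0)$ for free, $(1,0)$ at $p$, $(1,1)$ at $P$, and $(\theta,1)$ at $P-(1-\theta)(a_1+w)$.
\end{enumerate}
For a fixed distribution of $x$, case \textup{(i)} holds for all $k\in(|\overline x_2|,|\underline x_2|)$ if and only if $\overline x_1\le2\underline x_1$.
\end{theorem}

\noindent\emph{Proof Sketch.}
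The formula for $p$ balances $\cW$, equation \eqref{eq:lottery} makes the lottery region pass its convex test, and $G$ is proportional to $\mu(\cY)$. See Appendix~\ref{app:uniform}.

\medskip
In the second part of Example~\ref{ex:intro}, $r\approx0.0235$, $p\approx0.634$, $w\approx0.292$ and $\theta\approx0.183$. Subtracting $k$ from the gross prices of the options with ads gives the payments reported there.

\subsection{Economic Interpretation}

The equations $\mu(R)=0$ are the first-order conditions for prices \citep{MV}. A tail integral of $O_R(\cdot,T)$ or $O_R(S,\cdot)$ is the first-order loss from adding a lottery that changes one coordinate of an existing option slightly. Under the assumptions of Theorem~\ref{thm:lc}, a seller who excludes a positive mass of buyers therefore needs to consider only two kinds of deviation: changing a price, and adding one such lottery. If neither is profitable to first order, no mechanism does better.

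The results also qualify the progression from Good-Only to Ad-Tiered pricing as $k$ rises. For independent log-concave values, Corollary~\ref{cor:gap} shows that there is a gap just above $k=|\overline x_2|$ whenever the monopoly price of the good excludes some buyers. In the uniform case with $k<|\underline x_2|$, the seller fills this gap with an entry tier that carries ads and rations the good. The tier earns advertising revenue from buyers with low values, and rationing keeps it unattractive to buyers with high values.

\section{Discussion}\label{sec:disc}

\subsection{Large Third-Party Payments}
A large $k$ need not make the Single-Bundle price optimal. Take $f$ uniform with $\overline x_1>2\underline x_1$, so that $c_1>a_1$. As $k\to\infty$, we have $l\to0$ and $\limsup H_1(l)\le0$, so the last inequality of Proposition~\ref{prop:uniform}(iii) fails. Also, by part (i), an Ad-Tiered mechanism with $p=a_1$ can be optimal when $k>|\underline x_2|$. The bound $k\le|\underline x_2|$ in \citet{Par} should thus be read as applying to $p>a_1$. Both observations agree with \citet{TSN}.

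\subsection{Scope and Limitations}
The paths in Theorem~\ref{thm:exact} form an infinite-dimensional family. We reduce them to one-parameter tests only under the assumptions of Theorem~\ref{thm:lc}, and we do not claim that those assumptions are the weakest possible. All sufficiency proofs use MM, a constant third-party payment and two-dimensional types.

\section{Conclusion}\label{sec:concl}

Under MM, ironing turns the orthant conditions into an exact characterization of the three posted-price mechanisms. If values are also independent and log-concave, one-dimensional tests decide optimality. For uniform values and intermediate $k$, the seller needs at most one option beyond the two familiar tiers.

\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:ddt}]
Let $u_R$ be the affine utility from the option of region $R$, so that the indirect utility is $u^*=\max_Ru_R$. If $u$ is feasible, then $u-u_R$ is a test function for $R$. Summing the assumed inequalities over regions gives $\int(u-u^*)\,d\mu\le0$.

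Conversely, let $\varphi$ be a test function for $R$. For small $\varepsilon>0$, the function
\[
u_\varepsilon=\max\Big\{u_R+\varepsilon\varphi,\ \max_{R'\ne R}u_{R'}\Big\}
\]
is feasible. The quotient $(u_\varepsilon-u^*)/\varepsilon$ is bounded, and it converges to $\varphi\mathbf 1_R$ at every type that lies in only one region. Optimality and dominated convergence give $\int_R\varphi\,d\mu\le0$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $g$ be tail-nonnegative on $[0,S]$, let $\sigma$ be the corresponding coordinate of a path, and let $\omega:[0,1]\to[0,1]$ be nondecreasing. Then $\int_0^1\omega(\lambda)g(\sigma(\lambda))\,d\lambda\ge0$.
\end{lemma}

\begin{proof}
The integrand vanishes where $\sigma=S$. Before reaching $S$, the function $\sigma$ is strictly increasing. Its inverse $\eta$ on $[\sigma(0),S]$ is continuous, increasing and convex, hence absolutely continuous. The integral equals $\int_{\sigma(0)}^Sg(s)\,\omega(\eta(s))\eta'(s)\,ds$. The weight $\omega(\eta)\eta'$ is nonnegative, nondecreasing and integrable, so it is a mixture of indicators of intervals ending at $S$.
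\end{proof}

Say that $R$ \emph{passes the hinge tests} if $O_R(\cdot,T)$ and $O_R(S,\cdot)$ are tail-nonnegative. This includes $\mu(R)=0$. Every region of an optimal canonical mechanism passes them. Indeed, Lemma~\ref{lem:ddt} applies to constants and to $(s-s_0)_+$, and if $\mu(R)=0$ then
\[
\int_R(s-s_0)_+\,d\mu=-\int_{s_0}^SO_R(s,T)\,ds .
\]
The same holds for $t$.

\begin{lemma}\label{lem:sign}
Suppose a region $R$ of a canonical mechanism passes the hinge tests. Then $\mu(R\cap\{s=S\})\le0$ and $\mu(R\cap\{t=T\})\le0$. Moreover, $R$ contains no segment of a non-home edge that has positive line density. Under MM, $\mu|_R$ is nonpositive off the home edges.
\end{lemma}

\begin{proof}
Short tails give $0\le O_R(S-,T)=-\mu(R\cap\{s=S\})$, and likewise for $t$. If $R$ meets a non-home edge in a segment, that segment is $R\cap\{s=S\}$ or $R\cap\{t=T\}$, so its line density cannot be positive. The atom lies on the bottom edge, which is a home edge of both $\cZ$ and $\cW$. MM covers the interior.
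\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\noindent\textbf{(a) implies (c).}
Each region passes the hinge tests, so $\mu(R)=0$ and Lemma~\ref{lem:sign} applies. Let $\kappa$ be the common mass of the positive and negative parts of $\mu|_R$. If $\kappa=0$, take $g_1=g_2=0$. Otherwise let $U$ and $V$ be distributed as the normalized positive and negative parts, in $(s,t)$ coordinates.

By Lemma~\ref{lem:ddt}, $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for all convex nondecreasing $\varphi:\R^2\to\R$. Strassen's theorem states that integrable vectors ordered in this way can be coupled so that $\mathbb E[V\mid U]\ge U$ (\citealp{Str}; \citealp[Section 3.4]{MS}). Take such a coupling and let $C=\{U_2=0\}$. By Lemma~\ref{lem:sign}, $U_1=0$ almost surely on $C^c$. Define
\begin{align*}
g_1(s)&=\kappa\big[\Pr(C,\,U_1\le s)-\Pr(C,\,V_1\le s)\big],\\
g_2(t)&=\kappa\big[\Pr(C^c,\,U_2\le t)-\Pr(C^c,\,V_2\le t)\big].
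\end{align*}
The two $U$-probabilities sum to $\Pr(U\le(s,t))$. The two $V$-probabilities sum to at least $\Pr(V\le(s,t))$. Hence $O_R\ge g_1+g_2$. Also $g_1(S)=0$, and conditional Jensen's inequality gives
\[
\int_s^Sg_1=\kappa\,\mathbb E\Big[\mathbf 1_C\big((V_1-s)_+-(U_1-s)_+\big)\Big]\ge0 .
\]
The same argument applies to $g_2$.

\medskip\noindent\textbf{(c) implies (b).}
Apply Lemma~\ref{lem:weight} with $\omega=1$ to $g_1$ and to $g_2$.

\medskip\noindent\textbf{(b) implies (a).}
Paths with one coordinate constant and the other affine give the hinge tests. So $\mu|_R$ is nonpositive off the home edges. Let $\varphi$ be a test function. Since $\mu(R)=0$, we may assume that $\varphi(0,0)=0$ and $\varphi\le1$. Put
\[
\tilde\varphi(s,t)=\max\{\varphi(s,0),\varphi(0,t)\}.
\]
Then $\tilde\varphi\le\varphi$, with equality on the home edges. The functions
\[
\sigma(\lambda)=\max\{s\le S:\varphi(s,0)\le\lambda\},\qquad\tau(\lambda)=\max\{t\le T:\varphi(0,t)\le\lambda\}
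\]
form a path, because $\varphi$ is continuous, convex and nondecreasing. Within the box, $\{\tilde\varphi\le\lambda\}=[0,\sigma(\lambda)]\times[0,\tau(\lambda)]$. Therefore
\begin{equation}\label{eq:layer}
\int_R\varphi\,d\mu\le\int_R\tilde\varphi\,d\mu=\int_0^1\mu(R\cap\{\tilde\varphi>\lambda\})\,d\lambda=-\int_0^1O_R(\sigma,\tau)\,d\lambda\le0 .
\end{equation}
Lemma~\ref{lem:ddt} completes the proof. \qed

\subsection{Proofs for Log-Concave Densities}\label{app:lc}

Under independence, write $F_i$ for the marginal distribution functions, $\bar F_i=1-F_i$, and $h=f_1/\bar F_1$. We use the theorem of \citet{Pre} that marginals of log-concave functions are log-concave. It implies that the distribution and survival functions of a log-concave density are log-concave. In particular,
\begin{equation}\label{eq:lcfacts}
h\text{ is nondecreasing},\qquad -f_1'/f_1\le h,\qquad f_2'/f_2\le f_2/F_2 .
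\end{equation}
For a Single-Bundle mechanism, set $r=a_2$ and $p=P-a_2$. Then $\cY=\{y_1+y_2\ge P,\ y_2\ge r\}$ for both mechanisms that have this region.

\subsubsection{The shape of $\cY$}

\begin{lemma}\label{lem:shape}
Consider a Single-Bundle mechanism, or an Ad-Tiered mechanism when $f$ is log-concave with independent coordinates. If all regions pass the hinge tests, then $r\ge0$, $p\le b_1$ and $P\le a_1+b_2$.
\end{lemma}

\begin{proof}
For the Single-Bundle mechanism these are the necessary conditions of \citet{Par}; we derive them from the hinge tests. By Lemma~\ref{lem:sign}, $\cZ$ contains no segment of the right edge, so $p\le b_1$. Suppose $a_2<0$. Then $\cY$ contains no segment of the bottom edge, so $p=b_1$. The triangle $\cZ\cap\{y_1>b_1-\varepsilon\}$ has positive edge mass of order $\varepsilon$ and area mass $O(\varepsilon^2)$. Thus $O_\cZ(s,T)<0$ for all $s<S$ near $S$, a contradiction. Hence $r=a_2\ge0$.

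Now take an Ad-Tiered mechanism. If $p=a_1$, then \eqref{eq:div} gives $0=\mu(\cY)=rf_2(r)-\bar F_2(r)$, so $r>0$. If $p>a_1$, then \eqref{eq:div} turns $\mu(\cW)=0$ and $\mu(\cY)=0$ into
\begin{equation}\label{eq:foc}
p\,h(p)=1+r\,\frac{f_2(r)}{F_2(r)},\qquad \Pr(\cY)=P\Lambda+rf_2(r)\bar F_1(p),
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda=\int_r^{\min\{b_2,P-a_1\}}f_1(P-v)f_2(v)\,dv\le h(p)\int_r^{b_2}\bar F_1(P-v)f_2(v)\,dv=h(p)\Pr(\cY).
\end{equation}
If $r<0$, these give $\Pr(\cY)\le p\Lambda\le p\,h(p)\Pr(\cY)<\Pr(\cY)$, which is impossible.

In all cases $b_2>r\ge0$, so the top edge has positive density. By Lemma~\ref{lem:sign}, $\cZ$ contains no segment of it, which means $P\le a_1+b_2$.
\end{proof}

\subsubsection{The path inequality on $\cY$}

In this subsection we assume the hypotheses of Theorem~\ref{thm:lc}, and that all regions pass the hinge tests. By Lemma~\ref{lem:shape}, the bounding box of $\cY$ is $K=[a_1,b_1]\times[r,b_2]\subset\R_+^2$. We index orthants by their apex $y\in K$:
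\[
O(y)=\mu(\cY\cap\{z\ge y\}),\qquad A(y_1)=O(y_1,r),\qquad B(y_2)=O(a_1,y_2).
\]
Thus $A$ and $B$ are the two functions in the hinge tests, and $A(a_1)=B(r)=0$.

Let $\Gamma$ be the set of $y\in\cY$ with $y_1=a_1$, $y_1+y_2=P$ or $y_2=r$. It is a broken line along which $y_1$ weakly rises and $y_2$ weakly falls. If $y\in\Gamma$ or $y\in K\setminus\cY$, no point of $\cY$ is strictly below $y$ in both coordinates. Inclusion--exclusion and $\mu(\cY)=0$ then give
\begin{equation}\label{eq:sum}
O(y)=A(y_1)+B(y_2)\qquad\text{for }y\in\Gamma\cup(K\setminus\cY).
\end{equation}

Let $Q(y)=\Pr(\{z\ge y\})$ and $N_i=-\partial_iQ$. For $y\in\cY$ off the top and right edges, \eqref{eq:div} gives
\begin{equation}\label{eq:elast}
O(y)=Q(y)\big(e(y)-1\big),\qquad e(y)=\sum_{i=1}^2\mathbf 1_{\{y_i>a_i\}}\,y_i\frac{N_i(y)}{Q(y)} .
\end{equation}
Integrating $f(y)f(z)\le f(y_1,z_2)f(z_1,y_2)$ over $z\ge y$ yields
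\begin{equation}\label{eq:subm}
fQ\le N_1N_2 .
\end{equation}
So $N_i/Q$ is nondecreasing in $y_j$ for $j\ne i$. It is also nondecreasing in $y_i$, because $Q$ is log-concave. Since $K\subset\R^2_+$, the function $e$ is nondecreasing in both coordinates.

\begin{lemma}\label{lem:key}
There is no $z\in\Gamma$ with $A(z_1)<0$ and $B(z_2)<0$.
\end{lemma}

\begin{proof}
Suppose $z$ is such a point. Then $z_1>a_1$ and $z_2>r$, so $z_1+z_2=P$. By Lemma~\ref{lem:shape}, $z$ is interior to $D$ and has positive coordinates. Put $\delta=(\partial_2-\partial_1)\log f(z)$. Log-concavity gives
\begin{equation}\label{eq:tangent}
f(z_1-v,z_2+v)\le f(z)\exp(\delta v)
\end{equation}
whenever the left side is defined. We claim that
\begin{equation}\label{eq:two}
z_1N_1(z)<Pf(z)\int_0^{z_1}\exp(\delta v)\,dv,\qquad z_2N_2(z)<Pf(z)\int_0^{z_2}\exp(-\delta v)\,dv .
\end{equation}

Since $\mu(\cY)=0$, we have $A(z_1)=-\mu(\cY\cap\{y_1\le z_1\})$ and $B(z_2)=-\mu(\cY\cap\{y_2\le z_2\})$. Apply \eqref{eq:div} to these two polygons and drop the probability terms:
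\begin{align*}
0>A(z_1)&\ge z_1N_1(z)-P\int_0^{z_1-a_1}f(z_1-v,z_2+v)\,dv,\\
0>B(z_2)&\ge z_2N_2(z)-P\int_0^{z_2-r}f(z_1+v,z_2-v)\,dv-J .
\end{align*}
Here $J=0$ for the Single-Bundle mechanism. For the Ad-Tiered mechanism, the boundary with $\cW$ contributes $J=rf_2(r)\bar F_1(p)=rf(p,r)/h(p)$. In view of \eqref{eq:tangent}, the claim follows once we show in this case that
\begin{equation}\label{eq:J}
J\le Pf(z)\int_{z_2-r}^{z_2}\exp(-\delta v)\,dv .
\end{equation}
We have $a_1<z_1<p$ and $z_2>r$. Log-concavity and \eqref{eq:lcfacts} therefore give $\delta_+\le f_2(r)/F_2(r)+h(p)$. By \eqref{eq:foc},
\[
Ph(p)=1+r\Big(\frac{f_2(r)}{F_2(r)}+h(p)\Big)\ge1+r\delta_+ .
\]
Since $1-\exp(-v)\ge v/(1+v)$ for $v\ge0$, it follows that
\[
J\le Pf(p,r)\frac r{1+r\delta_+}\le Pf(p,r)\int_0^r\exp(-\delta v)\,dv .
\]
By \eqref{eq:tangent}, $f(p,r)\le f(z)\exp(-\delta(z_2-r))$. This proves \eqref{eq:J}, and hence \eqref{eq:two}.

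For all real $v$, with the value at $0$ defined by continuity,
\[
\frac v{\exp(v)-1}=\frac v2\coth\frac v2-\frac v2\ge1-\frac v2 .
\]
Use this at $v=\delta z_1$ and at $v=-\delta z_2$. Together with \eqref{eq:two} and \eqref{eq:subm}, it gives, at the point $z$,
\[
1-\frac{\delta z_1}2<\frac{Pf}{N_1}\le\frac{PN_2}Q,\qquad 1+\frac{\delta z_2}2<\frac{Pf}{N_2}\le\frac{PN_1}Q .
\]
Multiply the first chain by $z_2$ and the second by $z_1$, and add. The terms in $\delta$ cancel, leaving $P<Pe(z)$. So $O(z)>0$ by \eqref{eq:elast}, whereas $O(z)<0$ by \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:Y}
The path inequality of Theorem~\ref{thm:exact}\textup{(b)} holds on $\cY$.
\end{lemma}

\begin{proof}
Let $y(\lambda)=(b_1-\sigma(\lambda),b_2-\tau(\lambda))$ be the apex along a path. It is nonincreasing in both coordinates. Partition $[0,1]$ into
\[
I_0=\{y(\lambda)\in\cY,\ O(y(\lambda))\ge0\},\quad I_1=\{y(\lambda)\in\cY,\ O(y(\lambda))<0\},\quad I_2=\{y(\lambda)\notin\cY\}.
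\]
Orthants with apex on the top or right edge have nonnegative mass, so \eqref{eq:elast} applies on $I_1$. Because $e$ is monotone and $\cY$ is an upper set, $I_0,I_1,I_2$ are consecutive intervals, possibly empty.

For $\lambda\in I_1$, the set $\Gamma_\lambda=\{z\in\Gamma:z\le y(\lambda)\}$ is nonempty and connected. On it $e<1$, so $A+B=O<0$. By Lemma~\ref{lem:key}, exactly one of $A(z_1)$ and $B(z_2)$ is negative at each $z\in\Gamma_\lambda$. The set where $A<0$ is relatively open, since $A$ is continuous on $(a_1,b_1)$ and $A(a_1)=0$. The same is true for $B$. By connectedness, the same function is negative throughout $\Gamma_\lambda$. The sets $\Gamma_\lambda$ are nested, so this function does not depend on $\lambda\in I_1$.

Suppose that $B\ge0$ on all these sets. The other case follows by exchanging the coordinates in what follows. Let $\gamma(y_1)=\max\{r,P-y_1\}$. For $y=y(\lambda)$ with $\lambda\in I_1$, the point $z=(y_1,\gamma(y_1))$ lies in $\Gamma_\lambda$. Put $\omega(y)=Q(y)/Q(z)\in(0,1]$. Then
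\[
O(y)\ge Q(y)\big(e(z)-1\big)=\omega(y)O(z)\ge\omega(y)A(y_1).
\]
This weight rises along $I_1$. Indeed, if $\tilde y\le y$ is a later point, then
\[
\frac{Q(y_1,y_2)}{Q(y_1,\gamma(y_1))}\le\frac{Q(\tilde y_1,y_2)}{Q(\tilde y_1,\gamma(y_1))}\le\frac{Q(\tilde y_1,\tilde y_2)}{Q(\tilde y_1,\gamma(\tilde y_1))}.
\]
The first inequality holds because $N_1/Q$ is nondecreasing in the second coordinate. The second holds because $Q$ and $\gamma$ are nonincreasing.

Set $(\omega_1,\omega_2)$ equal to $(0,0)$ on $I_0$, to $(\omega,0)$ on $I_1$, and to $(1,1)$ on $I_2$. Both weights are nondecreasing. Using \eqref{eq:sum} on $I_2$, we have $O\ge\omega_1A+\omega_2B$ along the whole path. Lemma~\ref{lem:weight} finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lc}}

\noindent\textbf{Necessity.}
The hinge tests give $\mu(R)=0$ and the inequalities for $\alpha_R$. By Lemma~\ref{lem:sign}, the difference $O_R(S,t)-O_R(S-,t)=\mu(R\cap(\{S\}\times[0,t]))$ is nonincreasing in $t$. So there is $t_1$ such that $\beta_R=O_R(S-,\cdot)$ on $[0,t_1)$ and $\beta_R=O_R(S,\cdot)$ on $(t_1,T]$.

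Tails that start at $t_0\ge t_1$ are covered by the hinge tests. For $t_0<t_1$, let $\tau$ be affine from $t_0$ to $T$, and define $\lambda_1$ by $\tau(\lambda_1)=t_1$. Let $\sigma(\lambda)=\min\{S,\,S-\varepsilon+\varepsilon\lambda/\lambda_1\}$. Apply Theorem~\ref{thm:exact}(b) and let $\varepsilon\to0$. Bounded convergence gives $\int_{t_0}^T\beta_R\ge0$.

\medskip\noindent\textbf{Sufficiency.}
Since $O_R(S,\cdot)\ge\beta_R$, condition \eqref{eq:tests} implies the hinge tests. By Lemma~\ref{lem:sign}, $\beta_R(T)=0$, so $\alpha_R$ and $\beta_R$ are tail-nonnegative. We verify Theorem~\ref{thm:exact}(b). Region $\cY$ is covered by Lemma~\ref{lem:Y}.

On $\cZ$, the left edge has nonpositive density. By Lemma~\ref{lem:sign}, $\mu|_\cZ$ is therefore nonpositive on $\{t>0\}$. Hence $O_\cZ(s,t)\ge\alpha_\cZ(s)$, and Lemma~\ref{lem:weight} applies.

Region $\cW$ arises only under independence. For an apex $y$ with $p<y_1<b_1$, \eqref{eq:div} gives
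\[
O_\cW=\bar F_1(y_1)\Big[F_2(y_2)\big(y_1h(y_1)-1\big)-y_2f_2(y_2)\mathbf 1_{\{y_2<b_2\}}\Big].
\]
The bracket is nondecreasing in $y_1$. With $\omega(s)=\bar F_1(b_1-s)/\bar F_1(p)$, we obtain
\[
O_\cW(s,t)\ge\omega(s)\,O_\cW(S-,t)\ge\omega(s)\beta_\cW(t)\qquad\text{for }0<s<S.
\]
The outer inequality also holds at $s=0$, where $\omega=0$ and $O_\cW\ge0$, and at $s=S$, where $\omega=1$. Since $\omega(\sigma(\lambda))$ is nondecreasing, Lemma~\ref{lem:weight} gives the path inequality. \qed

\subsubsection{Proof of Corollary~\ref{cor:gap}}

The hypothesis says $0<b_2<p^{\mathrm m}-a_1$. The function $vh(v)$ is strictly increasing, so $vh(v)<1$ on $[a_1,p^{\mathrm m})$. A Good-Only mechanism is ruled out by Lemma~\ref{lem:sign}, because $\cW$ contains a segment of the top edge.

Suppose one of the other two mechanisms is optimal. Lemma~\ref{lem:shape} gives $p\le P\le a_1+b_2<p^{\mathrm m}$, so $ph(p)\le Ph(p)\le Ph(P)<1$. There are three cases.
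\begin{itemize}[nosep]
\item For an Ad-Tiered mechanism with $p>a_1$, \eqref{eq:foc} and $r\ge0$ give $ph(p)\ge1$.
\item For an Ad-Tiered mechanism with $p=a_1$, Lemma~\ref{lem:sign} applied to the left side of $\cW$ gives $1-ph(p)F_2(r)\le0$.
\item For a Single-Bundle mechanism, $\mu(\cY)=0$ reads $\Pr(\cY)=P\Lambda$, and \eqref{eq:Lambda} gives $Ph(p)\ge1$.
\end{itemize}
Each case is a contradiction. \qed

\subsection{Proofs for the Uniform Distribution}\label{app:uniform}

Multiply $\mu$ by $c_1c_2$. The atom becomes $c_1c_2$ and the area density becomes $-3$. The line densities on the left, right, bottom and top edges are $-a_1$, $b_1$, $-a_2$ and $b_2$. For an Ad-Tiered mechanism, an orthant of $\cW$ that avoids the left edge has mass
\begin{equation}\label{eq:OW}
O_\cW(s,t)=-a_2s+b_1t-3st .
\end{equation}
When $p>a_1$, the first equation of \eqref{eq:balance} is $\mu(\cW)=0$. It can also be written $(2p-b_1)(r-a_2)=r(b_1-p)$.

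Suppose this equation holds with $p>a_1$ and $a_2\le0\le r$. Its two forms give $b_1/2\le p\le2b_1/3$. We record three consequences.
\begin{enumerate}[label=(U\arabic*)]
\item The function \eqref{eq:OW} is bilinear with corner values $0$, $-a_2S$, $b_1T$ and $0$. So $O_\cW\ge0$.
\item Let $\cZ=\{y_1\le p,\ y_2\le\gamma(y_1)\}$ with $0\le\gamma<b_2$ on $(a_1,p]$, and suppose $\mu(\cZ)=0$. The vertical section at $y_1>a_1$ has mass density $2a_2-3\gamma(y_1)\le0$. So $O_\cZ(s,t)\ge O_\cZ(s,T)\ge0$.
\item A horizontal section of $\cY$ below the top edge contains $[p,b_1]$, so its mass density is at most $b_1-3(b_1-p)\le0$. If $\mu(\cY)=0$, it follows that $O_\cY(S,\cdot)\ge0$.
\end{enumerate}

\subsubsection{Proof of Proposition~\ref{prop:uniform}}

We apply Theorem~\ref{thm:lc}. Note that $\beta_\cY=O_\cY(S,\cdot)$, because the left edge has nonpositive density.

\medskip\noindent\textbf{Part (i).}
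The regions are $\cW$ and $\cY$, and they have zero mass exactly when $r=b_2/2$. In that case $\alpha_\cY(s)=b_2(b_1-s)/2\ge0$ for $s<S$, and $\beta_\cY(t)=c_1(b_2-2t)\ge0$.

On $\cW$ we have $T=b_2/2-a_2=c_2/(2\rho)$ and
\[
O_\cW(S,t)=O_\cW(S-,t)+c_1c_2-a_1t=2c_1(T-t).
\]
The function $\alpha_\cW$ is affine on $[0,S)$ and runs from $b_1T$ to $a_1T-c_1c_2$. Its tails are nonnegative exactly when $a_1T\ge c_1c_2$, that is, when $a_1\ge2c_1\rho$. Given this, put $t_1=c_1c_2/a_1\le T$. Then $\beta_\cW(t)=2c_1(T-t)-a_1(t_1-t)_+$, which can be negative only on an initial interval. Its tails are therefore nonnegative exactly when $\int_0^T\beta_\cW=c_1T^2-a_1t_1^2/2\ge0$. This is $a_1\ge2c_1\rho^2$.

\medskip\noindent\textbf{Part (ii).}
Put $l=p-a_1$ and $m=a_1+b_2-P$. By Lemma~\ref{lem:shape}, optimality requires $r\ge0$ and $m\ge0$. For $m\ge0$, direct computation gives $\mu(\cY)=c_1(2r-b_2)+\psi(l)$. So \eqref{eq:balance} says that all three regions have zero mass. The function $\beta_\cW$ is then affine from $-a_2S$ to $0$, so optimality also requires $a_2\le0$.

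Assume all these conditions. By (U1)--(U3), only the test for $\alpha_\cY$ remains. Write $A(v)=\mu(\cY\cap\{y_1\ge a_1+v\})$. On $[l,c_1]$ this function is affine, with end values
\[
A(l)=r(b_1-p)+(b_2-r)(2p-b_1)\ge0,\qquad A(c_1)=b_1(b_2-r)>0 .
\]
For $0<v\le l$,
\begin{equation}\label{eq:cubic}
A(v)=a_1m-(b_2-3m)v+\tfrac32v^2,\qquad\int_0^vA=\tfrac v2\big[v^2-(b_2-3m)v+2a_1m\big].
\end{equation}
So the test holds exactly when the last bracket is nonnegative on $[0,l]$. By \eqref{eq:balance}, $r\le b_2/2$, and hence $l=b_2-r-m\ge(b_2-3m)/2$. The vertex of the bracket thus lies at or to the left of $l$. The test reduces to $(b_2-3m)_+^2\le8a_1m$, which is $m\ge m^*$.

\medskip\noindent\textbf{Part (iii).}
Lemma~\ref{lem:shape} gives the necessity of $a_2\ge0$ and $l\le\min\{c_1,c_2\}$. Given these, the stated equation is $\mu(\cZ)=0$. The atom is then the only positive mass in $\cZ$, so $O_\cZ\ge0$.

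As in \eqref{eq:cubic}, the tail integrals for $\cY$ in direction $i$ equal $H_i(v)$ for $v\le l$. For $v\ge l$, we have $\mu(\cY\cap\{y_i\ge a_i+v\})=c_j(2v+a_i-c_i)$. The smallest tail integral with $v\ge l$ is therefore $H_i(l)-\frac{c_j}4(c_i-a_i-2l)_+^2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:uniform}}

\noindent\textbf{Step 1: The parameters.}
Since $a_2<0$, the function $b_1(2r-a_2)/(3r-2a_2)$ is increasing, equals $b_1/2$ at $r=0$, and stays below $2b_1/3$. So $l=p-a_1$ is nondecreasing in $r$, and $m$ is strictly decreasing.

Let $n(w)=b_2(w+2a_1)/(3w+4a_1)$. This function is nonincreasing, with values in $[b_2/3,b_2/2]$. If $a_1>0$, then at $w^*=(b_2-3m^*)/2$ we have $n(w^*)-w^*=m^*$ and $\theta=1$. For $m<m^*$, equation \eqref{eq:lottery} therefore has a unique positive solution, with $w>w^*$ and $\theta<1$. If $a_1=0$, then $w=m^*-m$ and $\theta=0$. In both cases $w$ is strictly increasing in $r$, and $(1-\theta)\psi(w)\to0$ as $m\uparrow m^*$. So $G$ is continuous.

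When $m<m^*$, put $m_0=n-\theta w=b_2w/(3w+4a_1)>0$. Then
\begin{equation}\label{eq:ident}
b_2-3m_0=2\theta w,\qquad 2a_1m_0=\theta w^2 .
\end{equation}
Let $T=b_2-r\ge b_2/2$ and $d=l-w=T-n\ge0$. Expanding with \eqref{eq:ident} gives
\begin{equation}\label{eq:G}
G=b_1T+(b_2-3T)(c_1-w)+\tfrac32\big(T-n(w)\big)^2 .
\end{equation}

\noindent\textbf{Step 2: $G$ has a unique zero.}
Where $m\ge m^*$, the definition shows that $G$ is strictly increasing. Where $m<m^*$, we have $l\ge w>0$, so $a_1<p<2b_1/3$. The partial derivatives of \eqref{eq:G} are $3p-2b_1<0$ in $T$ and $3T-b_2-3d\,n'(w)>0$ in $w$. As $r$ rises, $T$ falls and $w$ rises, so $G$ is strictly increasing here too.

At $r=b_2/2$ we have $G\ge0$, since $l\ge w$ whenever the last term is present. At $r=0$ we have $l=(c_1-a_1)_+/2$, and there are two cases. If $m\ge m^*$, then $l<b_2$ and $\psi(l)\le c_1l$, so $G<0$. If $m<m^*$, then $T=b_2$, $c_1-w=b_1/2+d$ and $0<d<b_2$. So \eqref{eq:G} gives $G=-2b_2d+\frac32d^2<0$.

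\medskip\noindent\textbf{Step 3: Canonical mechanisms.}
Proposition~\ref{prop:uniform} shows that an Ad-Tiered mechanism is optimal exactly when its prices come from a zero of $G$ with $m\ge m^*$. For $p>a_1$, this is a restatement of part (ii). For $p=a_1$, we have $m=b_2-r>m^*$, and $G=0$ means $r=b_2/2$. At this $r$, the inequality $b_1(2r-a_2)/(3r-2a_2)\le a_1$ is equivalent to $a_1\ge2c_1\rho$. Since $\rho<1$, this is the condition of part (i).

The Good-Only and Single-Bundle mechanisms are excluded by Lemmas~\ref{lem:sign} and~\ref{lem:shape}, because $a_2<0<b_2$. This proves (i) and the first assertion of (ii).

\medskip\noindent\textbf{Step 4: The four-option menu.}
Suppose $m<m^*$ at the zero of $G$. The option $(\theta,1)$ is weakly preferred to $(1,1)$ exactly when $y_1\le a_1+w$, and $a_1+w\le p$. The regions are
\begin{align*}
\cL&=\{y_1\le a_1+w,\ b_2-y_2\le m_0+\theta(y_1-a_1)\},\\
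\cY&=\{y_1\ge a_1+w,\ y_2\ge r,\ y_1+y_2\ge P\},
\end{align*}
together with $\cW$ as before and a region $\cZ$ of the form in (U2). They overlap only in $|\mu|$-null sets, and $a\in\cZ$. We check Lemma~\ref{lem:ddt} on each.

For $\cL$, let $M(v)=\mu(\cL\cap\{y_1\le a_1+v\})$ for $v\in[0,w]$. By \eqref{eq:ident},
\[
M(v)=-a_1m_0+(b_2-3m_0)v-\tfrac32\theta v^2=-\tfrac\theta2(w-v)(w-3v).
\]
Thus $\mu(\cL)=M(w)=0$ and $\int_0^vM=-\frac\theta2v(w-v)^2$. All positive mass of $\cL$ lies on the top edge, and a test function $\varphi$ is nonincreasing in $y_2$. So replacing $\varphi$ by the convex function $g(v)=\varphi(a_1+v,b_2)$ weakly raises its integral. Two integrations by parts give
\[
\int_\cL\varphi\,d\mu\le-\int_0^wg'(v)M(v)\,dv=-\frac\theta2\int_0^wv(w-v)^2\,dg'(v)\le0 .
\]

The right side of \eqref{eq:G} is $\mu(\cY)$, so $\mu(\cY)=0$. The choice of $p$ gives $\mu(\cW)=0$, and hence $\mu(\cZ)=0$. In these three regions all positive mass lies on the home edges. By the argument for \eqref{eq:layer}, it suffices to show that their orthant masses are nonnegative. For $\cW$ and $\cZ$, this is (U1) and (U2).

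For $\cY$, (U3) gives $O_\cY(S,\cdot)\ge0$. Vertical sections of $\cY$ to the left of the right edge have mass density at most $b_2-3n\le0$, so $O_\cY(\cdot,T)\ge0$ as well. The inclusion--exclusion argument for \eqref{eq:sum} now gives $O_\cY\ge0$ for apexes outside $\cY$ or on its lower boundary. Inside $\cY$, the orthant mass is affine in $y_2$ and nonnegative on the top edge. So $O_\cY\ge0$ everywhere, which proves (ii).

\medskip\noindent\textbf{Step 5: The last assertion.}
If $\overline x_1>2\underline x_1$, then $p^{\mathrm m}=\overline x_1/2>\underline x_1$. By Corollary~\ref{cor:gap}, case (i) fails for $k$ just above $|\overline x_2|$.

If $\overline x_1\le2\underline x_1$, then $a_1\ge c_1$. The function $c_1(2r-b_2)+\psi(l)$ is negative at $r=0$, where $l=0$, and nonnegative at $r=b_2/2$. At a zero of this function,
\[
m=b_2-r-l=r+\Big(\frac{a_1}{c_1}-1\Big)l+\frac{3l^2}{2c_1}\ge r+\frac{3l^2}{2c_1}.
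\]
Hence $b_2-3m=r+l-2m\le l$ and $8a_1m\ge12l^2$. So $(b_2-3m)_+^2\le8a_1m$, that is, $m\ge m^*$. This point is therefore the zero of $G$, and case (i) holds. \qed

\end{document}
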